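\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\gc}[1]{\abs{G_{#1}}}

\title{A pure counting proof of the group-theoretic\\ Zhang--Yeung inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Under the Chan--Yeung correspondence, the Zhang--Yeung entropy inequality becomes an inequality between the orders of four subgroups of a finite group and of their intersections.
  Nieuwboer and Pathirana recently proved it using trace inequalities in the group algebra, and Cheng et al.\ gave an argument based on a weighted H\"older inequality.
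  We give a proof that needs neither linear algebra nor convexity.
  Counting one set of quadruples in two ways yields the inequality up to a factor of~$256$, and passing to direct powers of the group removes this factor.
\end{abstract}

\section{Introduction}

The basic constraint on the entropies of finite-valued random variables~$A,B,C$ goes back to Shannon~\cite{Sha48}: the conditional mutual information
\[
  I(A:C|B) = H(AB) + H(BC) - H(ABC) - H(B)
\]
is never negative.
Pippenger~\cite{Pip86} asked whether entropy obeys any further laws.
The first unconditional linear inequality that does not follow from Shannon's was found by Zhang and Yeung.

\begin{theorem}[\cite{ZY98}]
  Any four jointly distributed finite-valued random variables satisfy
  \[
    2I(X_3:X_4) \leq I(X_1:X_2) + I(X_1:X_3X_4) + 3I(X_3:X_4|X_1) + I(X_3:X_4|X_2).
    \tag{ZY}\label{eq:ZY}
  \]
\end{theorem}

Such statements can be phrased in terms of finite groups.
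Given subgroups~$G_1,\dotsc,G_n$ of a finite group~$G$, put~$G_I = \bigcap_{i\in I}G_i$, so that for instance~$G_{13}=G_1\cap G_3$.
If~$g$ is uniform on~$G$, the random cosets~$X_i = gG_i$ with~$i\in I$ have joint entropy~$\log(\abs{G}/\gc{I})$.
Chan and Yeung~\cite{CY02} proved that a linear entropy inequality holds in general as soon as it holds for variables of this kind.
Shannon's inequality becomes~$\gc{12}\gc{23}\leq\gc{123}\gc{2}$, which follows from the inclusion~$G_{12}G_{23}\subseteq G_2$.
Inequality~\eqref{eq:ZY} becomes the theorem proved in this note.

\begin{theorem}
  \label{thm:main}
  Let~$G_1,G_2,G_3,G_4$ be arbitrary subgroups of a finite group~$G$. Then
  \[
    \gc{34}^3\gc{13}^3\gc{14}^3\gc{23}\gc{24}
    \leq
    \gc{1}\gc{3}^2\gc{4}^2\gc{12}\gc{134}^4\gc{234}.
    \tag{G-ZY}\label{eq:GZY}
  \]
\end{theorem}

The classical proof of~\eqref{eq:ZY} adjoins new random variables by means of the copy lemma~\cite{ZY98,DFZ06}, and a group-theoretic explanation was asked for in~\cite{CY02,Yeu25}.
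Nieuwboer and Pathirana~\cite{NP26} gave the first direct proof of Theorem~\ref{thm:main}.
They reduce it to a lower bound on~$\abs{G_{14}G_{23}\cap G_3G_4}$, which they obtain from a trace formula in~$\mathbb{C}[G]$ and three applications of trace inequalities for projections.
Cheng, Yeung, Shen, Shum, Yang and Zhou~\cite[App.~A]{Che+26} then gave another route.
They prove a weighted functional inequality by applying H\"older's inequality to several auxiliary functions, and specialize it to indicator functions in order to count cosets.

Both arguments use positivity or convexity to obtain an exact constant.
The simplification here is to give up the constant.
Replacing each group by its~$n$-th direct power raises both sides of~\eqref{eq:GZY} to the~$n$-th power, so any absolute constant suffices, and a crude count provides one.
We delete sparsely occupied cosets from the set~$G_{34}G_1$, and count the walks in what remains that take one step along each of~$G_{24},G_{23},G_{14},G_{13}$.
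There are many choices at every step, while few walks can have the same two endpoints.
Comparing these bounds proves the theorem.
No entropies, operators or weights appear, and the inequalities of Cauchy--Schwarz, H\"older and Jensen are not needed.

The individual ingredients are known, and the contribution is the short proof assembled from them.
The choice of these four intersections, and the bound on the number of factorizations through them, come from~\cite[Lem.~3.1]{NP26}.
Counting walks after discarding sparse fibers, and then removing the constant by taking powers, is how Katz and Tao prove~\cite[Lem.~2.1]{KT99}; see also Christ's method of refinements~\cite{Chr98}.
Passing through an inequality for arbitrary sets is already a feature of~\cite[App.~A]{Che+26}.
We have not compared that appendix with this note line by line, and claim no priority for the statement of Lemma~\ref{lem:count}.
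Everything needed for Theorem~\ref{thm:main} is proved below.

\section{Preliminaries}

Throughout, $G$ is a finite group, and from now on a \emph{coset} of~$H\leq G$ means a set of the form~$Hg$.
We begin with the textbook product formula.

\begin{lemma}
  \label{lem:product}
  Let~$H,K\leq G$.
  Each element of~$HK$ has exactly~$\abs{H\cap K}$ factorizations~$hk$ with~$h\in H$ and~$k\in K$.
  In particular, $\abs{HK}=\abs{H}\abs{K}/\abs{H\cap K}$.
\end{lemma}
\begin{proof}
  The pairs in~$G\times G$ with product~$hk$ are the pairs~$(hx,x^{-1}k)$ with~$x\in G$.
  Such a pair lies in~$H\times K$ exactly when~$x\in H\cap K$.
\end{proof}

The second lemma is the familiar argument for finding a subgraph of large minimum degree.

\begin{lemma}
  \label{lem:prune}
  Let~$H_1,\dotsc,H_4\leq G$, let~$S\subseteq G$ be nonempty, and let~$m_i$ be the number of cosets of~$H_i$ that meet~$S$.
  Then there is a nonempty~$T\subseteq S$ such that
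  \[
    \abs{H_it\cap T}\geq\frac{\abs{S}}{4m_i}
    \qquad\text{for all } t\in T \text{ and } i=1,\dotsc,4.
  \]
\end{lemma}
\begin{proof}
  Start from~$S$.
  As long as a coset of some~$H_i$ contains at least one but fewer than~$\abs{S}/(4m_i)$ of the remaining points, delete those points.
  The thresholds stay fixed during this process.
  Each coset is emptied at most once, so fewer than~$\sum_{i=1}^4 m_i\cdot\abs{S}/(4m_i)=\abs{S}$ points are deleted in total.
  Let~$T$ be the set of points left at the end.
\end{proof}

\section{The proof of the Zhang--Yeung inequality}

The double count works for any nonempty subset of~$G$.

\begin{lemma}
  \label{lem:count}
  Let~$G_1,\dotsc,G_4\leq G$. Every nonempty~$S\subseteq G$ satisfies
  \[
    \abs{S}^3
    \leq
    256\,\gc{12}\gc{134}\gc{234}\,
    \frac{\abs{G_3S}^2\abs{G_4S}^2}{\gc{13}\gc{14}\gc{23}\gc{24}}.
  \]
\end{lemma}
\begin{proof}
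  Apply Lemma~\ref{lem:prune} to~$(H_1,H_2,H_3,H_4)=(G_{13},G_{14},G_{23},G_{24})$, fix~$t\in T$, and let
  \[
    W=\{(a,b,c,d)\in G_{13}\times G_{14}\times G_{23}\times G_{24} : abcdt\in S\}.
  \]
  For a lower bound on~$\abs{W}$, choose~$d,c,b,a$ in this order so that each of~$dt$, $cdt$, $bcdt$, $abcdt$ lies in~$T$.
  The step along~$H_i$ can always be taken in at least~$\abs{S}/(4m_i)$ ways.

  For an upper bound, note that~$abcd$ lies in~$St^{-1}$ and so takes at most~$\abs{S}$ values.
  By Lemma~\ref{lem:product}, each value leaves at most~$\gc{12}$ choices for~$(ab,cd)\in G_1\times G_2$, and each of these leaves at most~$\gc{134}$ choices for~$(a,b)$ and~$\gc{234}$ for~$(c,d)$.
  Together,
  \begin{equation}
    \label{eq:double}
    \frac{\abs{S}^4}{256\,m_1m_2m_3m_4}
    \leq \abs{W}
    \leq \abs{S}\,\gc{12}\gc{134}\gc{234}.
  \end{equation}
  The lemma follows because~$m_i=\abs{H_iS}/\abs{H_i}$, with~$H_1S,H_3S\subseteq G_3S$ and~$H_2S,H_4S\subseteq G_4S$.
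\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Take~$S=G_{34}G_1$.
  Then~$G_3S=G_3G_1$ and~$G_4S=G_4G_1$, so by the product formula Lemma~\ref{lem:count} reads
  \[
    \frac{\gc{34}^3\gc{1}^3}{\gc{134}^3}
    \leq
    256\,\gc{12}\gc{134}\gc{234}\,
    \frac{\gc{1}^4\gc{3}^2\gc{4}^2}{\gc{13}^3\gc{14}^3\gc{23}\gc{24}}.
  \]
  In other words, the ratio~$\rho$ of the left side of~\eqref{eq:GZY} to its right side is at most~$256$, for any four subgroups of any finite group.
  The direct powers~$G_1^n,\dotsc,G_4^n\leq G^n$ have intersections~$(G_I)^n$, so their ratio is~$\rho^n$.
  Hence~$\rho^n\leq256$ for all~$n\geq1$, which forces~$\rho\leq1$.
\end{proof}

The proof does not depend on the following two remarks.

\begin{remark}
  For a fifth subgroup~$G_5\leq G$, the same argument with~$S=G_{34}G_5$ gives
  \[
    \gc{34}^3\gc{35}^2\gc{45}^2\gc{13}\gc{14}\gc{23}\gc{24}
    \leq
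    \gc{5}\gc{3}^2\gc{4}^2\gc{12}\gc{134}\gc{234}\gc{345}^3.
  \]
  This is the group form of the five-variable inequality of Makarychev, Makarychev, Romashchenko and Vereshchagin~\cite{Mak+02}.
\end{remark}

\begin{remark}
  A reader who prefers to stay inside~$G$ can replace both Lemma~\ref{lem:prune} and the direct powers by the AM--GM inequality.
  Keep~$S,H_i,m_i$ as in the proof of Lemma~\ref{lem:count}, and put~$r=\gc{12}\gc{134}\gc{234}$.
  Let~$f_0$ be the indicator function of~$S$, and let~$f_i(g)=\sum_{x\in H_ig}f_{i-1}(x)$.
  Each~$f_i$ is positive on~$S$, and~$f_4\leq r\abs{S}$ by the argument for the upper bound in~\eqref{eq:double}.
  The ratio~$f_{i-1}/f_i$ sums to at most~$1$ over the points of~$S$ in any coset of~$H_i$.
  Its arithmetic mean over~$S$, and hence its geometric mean, is therefore at most~$m_i/\abs{S}$.
  On~$S$ the four ratios multiply to~$1/f_4\geq1/(r\abs{S})$, so
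  \[
    \abs{S}^3\leq r\,m_1m_2m_3m_4 ,
  \]
  which gives Lemma~\ref{lem:count} with~$1$ in place of~$256$.
  This bound is a non-commutative form of the four-dimensional Loomis--Whitney inequality~\cite{LW49}, with cosets in the role of axis-parallel lines.
  Telescoping ratios of this kind are used for the Euclidean inequality in~\cite{CHV18}.
\end{remark}

\vspace{1em}
\noindent
\textbf{AI Usage Declaration.}
The argument and the text of this note were produced by an AI system.

\end{document}
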